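\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\gen}{\operatorname{gen}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Wb}[1]{\overline W^{(#1)}}

\begin{document}

\title{The Worst-Case Generalization Error of Federated SGD with Gaussian Gradient Noise Grows as the Square Root of the Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider federated SGD with a Bregman loss, $K$ clients, $n$ samples per client, $R$ rounds and learning rate $\eta$. Chor, Sefidgaran and Zaidi gave an upper bound on its expected generalization error and observed that the bound increases with $R$. We show that the error itself can increase, and we find the worst-case rate. Let the gradient of the loss lie within distance $G$ of a $1/\eta$-Lipschitz map, and let the gradient noise have variance $\sigma^2$ and a Gaussian component of standard deviation $10G$. For $\sigma\ge 18G$ and all $(n,K,R)$, the largest possible absolute error is of order
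\[
\frac{\eta\sigma^2}{K}+\eta\sigma G\sqrt{\frac{R-1}{nK}}.
\]
The upper bound holds in every dimension, and the lower bound holds in dimension three. For $n$ a power of two and $K$ large, we also construct a single problem whose error increases at every doubling of $R\ge2$ and follows this curve up to a factor $O(\sqrt{\log n})$. The growth has one cause. Noise stabilizes every local step except the first step of each round, before which the server has averaged the noise away.
\end{abstract}

\section{Introduction and Problem Setup}

We work in the Federated Learning (FL) model of Chor, Sefidgaran and Zaidi~\cite{chor}. Client $k\in[K]$ holds samples $Z_k^{(1)},\dots,Z_k^{(n)}\in\R^d$. All $nK$ samples are independent with law $\mu$, and together they form the dataset $S$. Training starts from a deterministic model $\Wb0\in\R^d$ and has $R$ rounds of $\tau=n/R$ steps, where $R$ divides $n$. In round $r$, client $k$ sets $W_k^{(r,0)}=\Wb{r-1}$ and computes, for $t\in[\tau]$ and $i=(r-1)\tau+t$,
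\begin{equation}\label{eq:sgd}
W_k^{(r,t)}=W_k^{(r,t-1)}-\eta\nabla\ell\big(Z_k^{(i)},W_k^{(r,t-1)}\big)+\eta\,\xi_k^{(i)}.
\end{equation}
The server then returns $\Wb r=\frac1K\sum_kW_k^{(r,\tau)}$. The vectors $\xi_k^{(i)}\sim\mathcal N(0,s_0^2I)$ are independent of each other and of $S$. We call the algorithm \emph{FL-SGD} when $s_0=0$ and \emph{noisy FL-SGD} when $s_0>0$. The first is the algorithm analyzed in~\cite{chor}, and added noise is mentioned there as an extension.

With $\mathcal L(w)=\E_{Z\sim\mu}[\ell(Z,w)]$ denoting the population risk, the expected generalization error is
\begin{equation}\label{eq:gen}
\gen_R=\E\Big[\mathcal L\big(\Wb R\big)-\frac1{nK}\sum_{k,i}\ell\big(Z_k^{(i)},\Wb R\big)\Big].
\end{equation}
For Bregman losses and $R=1$, averaging divides the error of a single client by $K$, and this requires no smoothness~\cite{barnes}, \cite[Corollary~1]{chor}. For general $R$, \cite[Theorem~1]{chor} gives an upper bound under a smoothness assumption. A heuristic argument in that paper suggests that the dependence on $K$ deteriorates from $1/K$ at $R=1$ to $1/\sqrt K$ at $R=n$. An upper bound cannot establish such a deterioration, which leads to the following question.

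\medskip
\textit{How much of the growth with $R$ must be present in any valid bound on $\gen_R$?}

\subsection{Main Contributions}

We allow the loss to have a non-smooth part, whose gradient has norm at most $G$, and we assume that the noise in~\eqref{eq:sgd} has a Gaussian component. This component may come from the data or from $\xi$.
\begin{itemize}
\item We determine the worst-case value of $|\gen_R|$ up to an absolute constant, for all $n$, $K$ and $R$ (Theorems~\ref{th:upper} and~\ref{th:lower}). It is the one-shot term plus a term proportional to $\sqrt{(R-1)/(nK)}$.
\item We construct one loss and one distribution for which the true error increases at this rate, up to a factor $O(\sqrt{\log n})$, as $R$ runs through the powers of two (Theorem~\ref{th:single}).
\item We locate the source of the growth. It disappears if each client perturbs the model it receives (Corollary~\ref{cor:fix}). Without a Gaussian component, the whole deterioration can occur at $R=2$ (Proposition~\ref{prop:nonoise}).
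\end{itemize}

\subsection{Related Works}

One-round bounds appear in~\cite{barnes,rd,wang}. Multi-round bounds were obtained after~\cite{chor} by Sefidgaran \emph{et al.}~\cite{lessons} and by Gholami and Seferoglu~\cite{gholami}. Recently, Kavian \emph{et al.}~\cite{kavian} obtained bounds with a factor $\sqrt{R/n}$ for Markovian data. These multi-round results concern other classes of losses. They support the harm of frequent communication through upper bounds and experiments. Here a square-root dependence on $R$ is proved from below as well.

For smooth convex losses and small learning rates, gradient steps are non-expansive~\cite{hardt}, and this gives stability bounds for local SGD~\cite{lei}. The case $G=0$ of Theorem~\ref{th:upper} is an instance of that argument. Without smoothness, each step can add order $\eta^2G^2$ to the squared distance between two runs~\cite{bassily,leiying}. The analysis of noisy iterations in~\cite{bravo} also pays this term at each step. Our upper bound pays it in full only once per round. Instability of non-smooth steps was turned into centralized generalization lower bounds in~\cite{amir,schliserman}. Like those constructions, ours uses a maximum of convex functions to prescribe a sequence of steps.

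The upper bound draws on randomized smoothing~\cite{duchi} and on gradient estimates and Harnack inequalities for Markov semigroups~\cite{bgl}. Gu \emph{et al.}~\cite{gu} use the fact that local models are noisier than their average to explain a different effect, the drift of local SGD along a manifold of minimizers.

\subsection{Notations and Organization of the Paper}

Section~\ref{sec:results} states and discusses the results. Section~\ref{sec:upper} proves the upper bound and Section~\ref{sec:lower} proves the lower bounds. The remaining proofs are in the appendix.

We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm F}$, and $\mathrm D\phi$ is the Jacobian of $\phi$. The letters $N,N_0,N_1,N_2$ denote independent standard Gaussian vectors. The constants $c,C$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, are positive and absolute. A \emph{problem} is a loss together with a data distribution. All our examples start at $\Wb0=0$.

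\section{Main Results}\label{sec:results}

\subsection{Assumptions and Some Preliminaries}

\begin{assumption}\label{as:bregman}
The loss is $\ell(z,w)=D_F(w,z)=F(w)-F(z)-\langle\nabla F(z),w-z\rangle$, with $F$ strictly convex and $C^1$ on $\R^d$. Moreover, $\mathcal L(0)<\infty$ and $\E\|\nabla F(Z)-\E\nabla F(Z)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{as:rough}
$\nabla F=A+g$, where $A$ is $L$-Lipschitz with $0<\eta L\le1$, and $\sup_w\|g(w)\|\le G$.
\end{assumption}

\begin{assumption}\label{as:noise}
$\nabla F(Z)+\xi$ has the law of $B+10G\,N$ for some random vector $B$ independent of $N$.
\end{assumption}

For $G=0$, Assumption~\ref{as:rough} is the smoothness assumption of~\cite{chor} with the usual restriction on $\eta$, and Assumption~\ref{as:noise} is void. For $G>0$, one may add to such an $F$ any convex $G$-Lipschitz $C^1$ function, however sharply curved. Assumption~\ref{as:noise} holds for all data distributions if $s_0\ge10G$. For FL-SGD it holds, for example, if $\nabla F(Z)$ is a mixture of Gaussians with covariances at least $100G^2I$.

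Put $Y_k^{(i)}=\nabla F(Z_k^{(i)})-\E\nabla F(Z)$ and $\overline Y=\frac1{nK}\sum_{k,i}Y_k^{(i)}$. Since
\[
\ell(z,w)=\ell(z,0)+F(w)-F(0)-\langle\nabla F(z),w\rangle,
\]
we have $\nabla\ell(z,w)=\nabla F(w)-\nabla F(z)$ and
\begin{equation}\label{eq:cov}
\gen_R=\E\big\langle\overline Y,\Wb R\big\rangle .
\end{equation}
This linearity is also the starting point of~\cite{barnes,chor}.

\subsection{Upper and Lower Bounds on the Expected Generalization Error}

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{as:bregman}--\ref{as:noise}, in every dimension,
\begin{equation}\label{eq:upper}
|\gen_R|\le\eta\sigma\sqrt{\frac{\sigma^2+4G^2}{K^2}+\frac{4G^2(R-1)}{nK}} .
\end{equation}
\end{theorem}

Our main result is that this bound is attained.

\begin{theorem}\label{th:lower}
Fix $n$, $K$, a divisor $R$ of $n$, and $\eta,L,G>0$ with $\eta L\le1$. In each of the two cases below, there is a problem satisfying Assumptions~\ref{as:bregman}--\ref{as:noise} with
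\begin{equation}\label{eq:lower}
|\gen_R|\ge c\Big(\frac{\eta\sigma^2}K+\eta\sigma G\sqrt{\frac{R-1}{nK}}\Big),
\end{equation}
and with $\gen_R>0$ if $R\ne2$.
\begin{itemize}
\item[(a)] FL-SGD with $\sigma\ge18G$. The problem has dimension three.
\item[(b)] Noisy FL-SGD with $10G\le s_0\le\sigma$. The problem has a larger dimension, and the initial model minimizes its population risk.
\end{itemize}
\end{theorem}

The problem in Theorem~\ref{th:lower} depends on $R$. The next one does not.

\begin{theorem}\label{th:single}
Let $n=2^J\ge4$ and $d=2J-1$. Fix $K$ and $\eta,L,G>0$ with $\eta L\le1$, and let $\sigma\ge10G\sqrt d$. There is a problem in $\R^d$, satisfying Assumptions~\ref{as:bregman}--\ref{as:noise} for FL-SGD, such that
\[
\min\big\{\gen_R,\ \gen_R-\gen_{R/2}\big\}\ge c\,\eta\sigma G\sqrt{\frac R{dnK}}
\]
for every divisor $R$ of $n$ with $R\ge\max\{4,\ Cdn\sigma^2/(KG^2)\}$. In particular, $\gen_2<\gen_4<\dots<\gen_n$ if $K\ge Cdn\sigma^2/G^2$.
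\end{theorem}

In all these examples $F$ is $C^\infty$, strongly convex and has a Lipschitz gradient, so both assumptions of~\cite{chor} hold. Where the error grows with $R$, the global smoothness constant is large compared with $1/\eta$. Some such feature is necessary, because Theorem~\ref{th:upper} gives $|\gen_R|\le\eta\sigma^2/K$ for every $R$ when $F$ is $1/\eta$-smooth.

\subsection{Effect of Communication Rounds $R$}

Take $\eta=1/\sqrt n$, and let $G$ and $\sigma\ge18G$ be constants. By Theorems~\ref{th:upper} and~\ref{th:lower}, the worst-case error of FL-SGD is of order
\[
\frac1{K\sqrt n}+\frac{\sqrt{R-1}}{n\sqrt K}.
\]
At $R=1$ and $R=n$ this gives $1/\sqrt{nK^2}$ and $1/\sqrt{nK}$, the two scalings in the heuristic of~\cite[Section~II-C]{chor}. The one-shot rate is retained exactly when $R-1=O(n/K)$. For $R\ge2$, this means that the number of local steps per round must be at least of the order of the number of clients.

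The results also quantify the objection raised in~\cite{chor} to the proxy of~\cite{barnes}, which evaluates each $\Wb r$ only on the data of round $r$. Given the past, each term of that proxy is the error of a one-round run. By Theorem~\ref{th:upper} with $R=1$, its expectation is at most $\eta\sigma\sqrt{\sigma^2+4G^2}/K$ in absolute value. By Theorem~\ref{th:lower}, the true error can be larger by a factor of order $\sqrt K$.

The term $R-1$ in~\eqref{eq:upper} counts the gradients evaluated at an aggregated model. Every other gradient, after the initial one, is evaluated at a point that carries fresh local noise. Restoring this noise removes the term.

\begin{corollary}\label{cor:fix}
Under Assumptions~\ref{as:bregman}--\ref{as:noise}, suppose that each client begins each round by adding an independent $\mathcal N(0,36\eta^2G^2I)$ vector to the model it receives. Then $|\gen_R|\le\eta\sigma\sqrt{\sigma^2+4G^2}/K$ for every $R$.
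\end{corollary}

In the other direction, Assumption~\ref{as:noise} cannot be dropped from Theorem~\ref{th:upper}.

\begin{proposition}\label{prop:nonoise}
Under Assumptions~\ref{as:bregman} and~\ref{as:rough} alone, \eqref{eq:upper} holds with $n-\tau$ in place of $R-1$. For FL-SGD with $\sigma=G>0$, $n\ge C$ and any divisor $R\ge2$ of $n$, some problem in $\R^4$ satisfies these two assumptions and has $\gen_R\ge c\,\eta G^2/\sqrt K$, which matches that bound.
\end{proposition}

These are worst-case statements about the generalization error. They do not determine which $R$ minimizes the population risk of a given problem. We have not optimized the constants, and we do not know whether the factor $\sqrt d$ lost in Theorem~\ref{th:single} is necessary.

\section{Proof of Theorem~\ref{th:upper}}\label{sec:upper}

Let $T(w)=w-\eta\nabla F(w)$, so that a local step maps $w$ to $T(w)+\eta(\nabla F(Z)+\xi)$. We use two lemmas. The first is a variant of estimates in~\cite{bassily,leiying}.

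\begin{lemma}\label{lem:step}
Under Assumption~\ref{as:rough}, $\|T(w)-T(w')\|^2\le\|w-w'\|^2+8\eta^2G^2$ for all $w,w'$.
\end{lemma}

\begin{lemma}\label{lem:smooth}
Let $f$ be convex on $\R^d$ with $\nabla f=A+g$ almost everywhere, where $A$ is $1$-Lipschitz and $\|g\|\le\gamma:=\sqrt3/10$. Define
\[
Q\varphi(x)=\E\,\varphi\big(x+N_0-\nabla f(x+N_0)+N_1+N_2\big).
\]
If $\varphi:\R^d\to\R$ is $1$-Lipschitz, then so is $Q\varphi$.
\end{lemma}

\subsection{One Round}

Let $E_1,\dots,E_\tau$ be independent copies of $\eta(\nabla F(Z)+\xi)$. Set $X_1=x+E_1$, $X_{t+1}=T(X_t)+E_{t+1}$ and $\Phi(x)=\E X_\tau$. A client that starts a round at $w$ ends it with mean $\Phi(T(w))$. We claim that
\begin{equation}\label{eq:phi}
\|\Phi(x)-\Phi(x')\|\le\|x-x'\| .
\end{equation}
For $G=0$ this follows from Lemma~\ref{lem:step}. Otherwise, choose the unit of length so that $10\eta G=\sqrt3$. Then $T=\mathrm{id}-\nabla f$ with $f$ as in Lemma~\ref{lem:smooth}. By Assumption~\ref{as:noise}, we may write $E_t=B_t+N_{t,0}+N_{t,1}+N_{t,2}$ with independent summands, the last three being standard Gaussian. The variables $X_t^\circ=X_t-N_{t,0}$ satisfy
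\[
X^\circ_{t+1}=T(X_t^\circ+N_{t,0})+N_{t+1,1}+N_{t+1,2}+B_{t+1}.
\]
The Markov kernel from $x$ to $X_\tau$ is therefore a composition of independent random translations and $\tau-1$ copies of $Q$. Each of them preserves $1$-Lipschitz functions. Applying this to $\langle e,\cdot\rangle$ for all unit vectors $e$ proves~\eqref{eq:phi}.

\subsection{Extension to Arbitrary $R$}

Run the algorithm a second time, on an independent dataset but with the same vectors $\xi_k^{(i)}$. Let $\Delta_r$ be the difference between the two aggregated models after round $r$, so $\Delta_0=0$. Write $\E_r$ for expectation given the rounds before $r$. Under $\E_r$, the differences $\delta_1,\dots,\delta_K$ between the local models at the end of round $r$ are i.i.d. Hence
\[
\E_r\|\Delta_r\|^2=\tfrac1K\,\E_r\|\delta_1\|^2+\big(1-\tfrac1K\big)\|\E_r\delta_1\|^2 .
\]
The two terms satisfy
\begin{align}
\E_r\|\delta_1\|^2&\le\|\Delta_{r-1}\|^2+\tau\eta^2(2\sigma^2+8G^2),\label{eq:second}\\
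\|\E_r\delta_1\|^2&\le\|\Delta_{r-1}\|^2+8\eta^2G^2\,\mathbf 1_{\{r\ge2\}},\label{eq:first}
\end{align}
where
\begin{itemize}
\item \eqref{eq:second} applies Lemma~\ref{lem:step} at each step, and uses that $\nabla F(Z)-\nabla F(Z')$ is centered, independent of the past, and has second moment at most $2\sigma^2$;
\item \eqref{eq:first} applies~\eqref{eq:phi} and then Lemma~\ref{lem:step} once. For $r=1$ both runs start at the same point, so $\E_r\delta_1=0$.
\end{itemize}
Summing over the rounds gives
\[
\E\|\Delta_R\|^2\le\frac{n\eta^2}K(2\sigma^2+8G^2)+8\eta^2G^2(R-1).
\]
Let $\overline Y'$ be the counterpart of $\overline Y$ in the second run. Each dataset is independent of the output of the other run, so~\eqref{eq:cov} gives $2\gen_R=\E\langle\overline Y-\overline Y',\Delta_R\rangle$. Since $\E\|\overline Y-\overline Y'\|^2\le2\sigma^2/(nK)$, the Cauchy--Schwarz inequality yields~\eqref{eq:upper}. \hfill$\blacksquare$

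\medskip
\begin{IEEEproof}[Proof of Corollary~\ref{cor:fix}]
We may assume $G>0$. Use the same perturbations in both runs, so that~\eqref{eq:second} is unchanged. In the units chosen above, the perturbation has variance $1.08\ge1$ per coordinate and supplies the vector $N_0$ for the first step. The whole round is now a composition of translations and $\tau$ copies of $Q$. Thus~\eqref{eq:first} holds without its last term.
\end{IEEEproof}

\section{Proof of Theorems~\ref{th:lower} and~\ref{th:single}}\label{sec:lower}

\subsection{Reduction to Time-Dependent Losses}

A \emph{program} consists of even, convex, $G/2$-Lipschitz functions $f_1,\dots,f_n$ on $\R^{d_0}$ and a centered law $\nu$ on $\R^{d_0}$ of finite variance. It is run from the origin with the same averaging schedule as before, but step $i$ of client $k$ is
\[
X\leftarrow X-\eta\nabla f_i(X)+\eta\big(Y_k^{(i)}+\xi_k^{(i)}\big),\qquad Y_k^{(i)}\sim\nu\ \text{i.i.d.}
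\]
We consider only values of $R$ for which all these gradients exist almost surely. This is automatic if $f_1=0$ and $\nu$ has a density. The \emph{value} of the program is $\Gamma_R=\E\langle\overline Y,\overline X^{(R)}\rangle$, where $\overline X^{(R)}$ is the final average. A fixed Bregman loss can imitate a program by recording the step number in extra coordinates.

\begin{lemma}\label{lem:sim}
Fix a program, $K$, and $\varepsilon>0$. In each case below there is a problem that satisfies Assumption~\ref{as:rough}, has finite risk, and has a Bregman loss whose $F$ is $C^\infty$ and strongly convex with Lipschitz gradient.
\begin{itemize}
\item[(a)] For any $s\ge0$: the dimension is $d_0+1$, the law of $\nabla F(Z)-\E\nabla F(Z)$ is $\nu\otimes\mathcal N(0,s^2)$, and $|\gen_R-\Gamma_R-\eta s^2/K|\le\varepsilon$ for all $R$.
\item[(b)] If $s_0>0$: $\nabla F(Z)=(Y,0)$ with $Y\sim\nu$, the origin minimizes $\mathcal L$, and $|\gen_R-\Gamma_R|\le\varepsilon$ for all $R$.
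\end{itemize}
\end{lemma}

\subsection{Amplifying the Averaged Noise}

By~\eqref{eq:cov}, we need to push the model in the direction of its own accumulated noise. The next lemma does so with convex functions on the plane.

\begin{lemma}\label{lem:amp}
There are absolute constants $c_0,C_0>0$ with the following property. Let $m\ge2$ and $b\ge C_0\beta>0$. Let $\zeta_p\sim\mathcal N(0,\beta_p^2I_2)$, $p\in[m]$, be independent with $\beta_p\in[\beta/2,\beta]$, and put $\Sigma=\sum_p\zeta_p$. There are even, convex, $b$-Lipschitz functions $h_1,\dots,h_{m-1}$ on $\R^2$ such that the recursion
\begin{equation}\label{eq:rec}
x_1=\zeta_1,\qquad x_{p+1}=x_p-\nabla h_p(x_p)+\zeta_{p+1}
\end{equation}
satisfies $|\E\langle\Sigma,x_m\rangle|\ge c_0m\beta b$. The expectation is positive if $m\ge3$.
\end{lemma}

The mechanism is easiest to see without noise. For $x=(u,v)$ and $0<\epsilon\le1$, let
\begin{equation}\label{eq:pair}
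h^{\rm I}(u,v)=|v-\epsilon u|,\qquad h^{\rm II}(u,v)=|v-2\epsilon u|.
\end{equation}
Start at $(u,0)$ with $0<2\epsilon u<1$. A unit gradient step on $h^{\rm I}$ moves the point by $(-\epsilon,1)$. A step on $h^{\rm II}$ then moves it by $(2\epsilon,-1)$. The pair thus moves $u$ away from zero by $\epsilon$, and symmetrically for $u<0$. With $\epsilon$ of order $1/\sqrt m$, the sign of $u$ becomes a displacement of order $\sqrt m$. The proof of the lemma shows that this survives the noise.

\subsection{Proof of Theorem~\ref{th:lower}}

Set $s^2=\sigma^2/3$, $\nu=\mathcal N(0,s^2I_2)$, $b=\eta G/2$ and $\beta=\eta\sqrt{(s^2+s_0^2)\tau/K}$. Because $s_0\le\sigma$,
\begin{equation}\label{eq:scales}
\frac{R\beta^2}{\eta n}=\Theta\Big(\frac{\eta\sigma^2}K\Big),\qquad
\frac{R\beta b}{\eta n}=\Theta\Big(\eta\sigma G\sqrt{\frac R{nK}}\Big).
\end{equation}
If $R=1$ or $b<C_0\beta$, the right side of~\eqref{eq:lower} is of the order of its first term. We then take all $f_i=0$, which gives $\Gamma_R=2\eta s^2/K$.

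Otherwise, apply Lemma~\ref{lem:amp} with $m=R$. Set $f_{p\tau+1}=h_p/\eta$ for $p\in[R-1]$, and $f_i=0$ for all other $i$. At step $p\tau+1$ all clients hold the same model. The aggregated models therefore follow~\eqref{eq:rec} with
\[
\zeta_p=\frac\eta K\sum_{k}\sum_{i=(p-1)\tau+1}^{p\tau}\big(Y_k^{(i)}+\xi_k^{(i)}\big)\sim\mathcal N(0,\beta^2I_2).
\]
By Gaussian conditioning, $\E[\eta n\overline Y\mid\zeta_1,\dots,\zeta_R]=\alpha\Sigma$ with $\alpha=s^2/(s^2+s_0^2)\ge1/4$. Hence
\[
|\Gamma_R|=\frac\alpha{\eta n}\,|\E\langle\Sigma,x_R\rangle|\ge\frac{c_0}4\cdot\frac{R\beta b}{\eta n},
\]
and $\Gamma_R>0$ for $R\ge3$. Since $b\ge C_0\beta$, this is at least a constant times each quantity in~\eqref{eq:scales}.

Finally, apply the corresponding case of Lemma~\ref{lem:sim}. In case (a) it adds $\eta s^2/K$ to the value. This matters only if $\Gamma_R<0$, and then it is at most $|\Gamma_R|/2$ provided $C_0\ge8/c_0$, which we may assume. The variance of $\nabla F(Z)$ is at most $3s^2=\sigma^2$. Assumption~\ref{as:noise} holds because $s\ge10G$ in case (a) and $s_0\ge10G$ in case (b). \hfill$\blacksquare$

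\subsection{Proof of Theorem~\ref{th:single}}

Put $s^2=\sigma^2/d$ and $b=\eta G/2$. We use $J-1$ orthogonal coordinate planes, indexed by $j=2,\dots,J$, with $\nu=\mathcal N(0,s^2I)$. Plane $j$ is assigned the steps $t+1$ for which $t<n$ is an odd multiple of $n/2^j$. No step is assigned to two planes.

Let $\beta^{(j)}=\eta s\sqrt{2n/(2^jK)}$. If $b\ge C_0\beta^{(j)}$, then at its $2^{j-1}$ steps plane $j$ uses the functions $h_p/\eta$ of Lemma~\ref{lem:amp}, with $m=2^{j-1}+1$, $\beta_1=\beta_m=\beta^{(j)}/\sqrt2$, and $\beta_p=\beta^{(j)}$ for the other $p$. All remaining functions are zero. The planes evolve separately, so $\Gamma_R=\sum_j\Gamma_{R,j}$, where $\Gamma_{R,j}$ is the value of plane $j$. There are two cases.

\emph{Case $2^j\le R$.} Every step assigned to plane $j$ is the first step of a round. If the plane uses Lemma~\ref{lem:amp}, its averages follow~\eqref{eq:rec}, whatever the value of $R\ge2^j$. Otherwise its value is $2\eta s^2/K$. In both situations $\Gamma_{R,j}$ is positive and does not depend on $R\ge2^j$. In the first,
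\begin{equation}\label{eq:block}
\Gamma_{R,j}\ge\frac{c_0\,2^{j-1}\beta^{(j)}b}{\eta n}\ge\frac{c_0}4\,\eta\sigma G\sqrt{\frac{2^j}{dnK}} .
\end{equation}

\emph{Case $2^j>R$.} No step assigned to plane $j$ is the first step of a round. The argument of Section~\ref{sec:upper} applies to this plane, since it never uses that the function is the same at each step. Here Lemma~\ref{lem:smooth} applies with $A=0$ because $s\ge10G$, and the inequality of Lemma~\ref{lem:step} follows from monotonicity of $\nabla f_i$. The first gradient map of each round is the identity, so~\eqref{eq:first} holds without its last term. Hence
\[
|\Gamma_{R,j}|\le\frac{\eta\sqrt{2s^2(2s^2+4G^2)}}{K}\le\frac{3\eta s^2}K .
\]

For $R=2^j\ge4$, the two cases and $Js^2\le\sigma^2$ give
\[
\min\{\Gamma_R,\ \Gamma_R-\Gamma_{R/2}\}\ge\Gamma_{R,j}-6\eta\sigma^2/K .
\]
If $R\ge Cdn\sigma^2/(KG^2)$ with $C$ large, then $b\ge C_0\beta^{(j)}$ and the right side of~\eqref{eq:block} is at least $12\eta\sigma^2/K$. Lemma~\ref{lem:sim}(a) completes the proof. \hfill$\blacksquare$

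\appendices
\section{Proofs Deferred from the Main Text}

\subsection{Proof of Lemma~\ref{lem:step}}

Let $a=\nabla F(w)-\nabla F(w')$ and $\rho=(\|a\|-2G)_+$. Convexity and Assumption~\ref{as:rough} give, for every $h$,
\[
F(w')+\langle\nabla F(w'),w+h-w'\rangle\le F(w+h)\le F(w)+\langle\nabla F(w),h\rangle+\tfrac L2\|h\|^2+2G\|h\| .
\]
Optimizing over $h$ gives $D_F(w,w')\ge\rho^2/(2L)$. Adding the same inequality with $w$ and $w'$ exchanged gives $\langle a,w-w'\rangle\ge\rho^2/L\ge\eta\rho^2$. Also $\|a\|^2\le2\rho^2+8G^2$. Expanding $\|w-w'-\eta a\|^2$ proves the lemma. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:smooth}}

Mollifying $\varphi$, $f$, $A$ and $g$ preserves the hypotheses. The conclusion passes to the limit by dominated convergence, because $x+N_0$ has a density. We may therefore assume that these functions are smooth and that $H=\nabla^2f=\mathrm DA+\mathrm Dg$ is bounded. Note that $H$ is positive semidefinite.

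Fix $x$ and a unit vector $e$. Put $T=\mathrm{id}-\nabla f$, $X=x+N_0$ and $X^+=T(X)+N_1+N_2$. Define a bounded vector field $\psi$ and two numbers by
\[
\psi(X^+)=\E[H(X)e\mid X^+],\qquad\Psi=\E\|\psi(X^+)\|^2,\qquad\kappa=\E\langle e,H(X)e\rangle .
\]
Then $\partial_eQ\varphi(x)=\E\langle\nabla\varphi(X^+),e-\psi(X^+)\rangle$, whose square is at most $1-2\kappa+\Psi$. It suffices to prove $\Psi\le2\kappa$.

\emph{Two Gaussian facts.} Let $\omega$ be a bounded vector field and $\bar\omega(y)=\E\,\omega(y+N)$. For $\|a\|\le\gamma$,
\begin{equation}\label{eq:harnack}
\|\bar\omega(y+a)\|^2\le e^{\gamma^2}\,\E\|\omega(y+N)\|^2,\qquad
\|\mathrm D\bar\omega(y+a)\|_{\rm F}^2\le(1+\gamma^2)e^{\gamma^2}\,\E\|\omega(y+N)\|^2 .
\end{equation}
Indeed, $\bar\omega(y+a)=\E[\omega(y+N)\mathcal R]$ with $\mathcal R=\exp(\langle a,N\rangle-\|a\|^2/2)$. Differentiating in $a$ along a unit vector $e'$ multiplies $\mathcal R$ by $\langle e',N-a\rangle$. We have
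\[
\E\mathcal R^2=e^{\|a\|^2},\qquad\E[\langle e',N-a\rangle^2\mathcal R^2]=e^{\|a\|^2}(1+\langle e',a\rangle^2).
\]
Cauchy--Schwarz for each coordinate of $\omega$, followed by a sum over the coordinates, gives~\eqref{eq:harnack}.

Next, let $\phi$ be a smooth vector field that is bounded and has bounded Jacobian. Put $\nabla^*\phi=\langle X-x,\phi(X)\rangle-\operatorname{div}\phi(X)$. Gaussian integration by parts~\cite[Section~1.3]{nualart} gives, for bounded smooth scalar $\vartheta$ with bounded gradient,
\begin{equation}\label{eq:ibp}
\E\langle\nabla\vartheta,\phi\rangle=\E[\vartheta\,\nabla^*\phi],\qquad
\E(\nabla^*\phi)^2\le\E\|\phi\|^2+\E\|\mathrm D\phi\|_{\rm F}^2,
\end{equation}
where all functions are evaluated at $X$.

\emph{Bounding $\Psi$.} Let $\psi_1(y)=\E\psi(y+N_2)$ and $\psi_2(y)=\E\psi_1(y+N_1)$. For each value of $N_1$, define $\phi(z)=\psi_1(z-A(z)+N_1)$. Apply~\eqref{eq:harnack} with $\omega=\psi$, $y=T(X)+N_1$ and $a=g(X)$. Since $I-\mathrm DA$ has operator norm at most $2$,
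\begin{equation}\label{eq:phinorm}
\E\|\phi(X)\|^2\le e^{\gamma^2}\Psi,\qquad\E\|\mathrm D\phi(X)\|_{\rm F}^2\le4(1+\gamma^2)e^{\gamma^2}\Psi .
\end{equation}
Consequently,
\begin{align*}
\E\|H(X)^{1/2}\psi_2(T(X))\|^2
&\overset{(a)}\le e^{\gamma^2}\,\E\langle\phi,H\phi\rangle\\
&\overset{(b)}= e^{\gamma^2}\,\E\big[\langle\phi,\mathrm DA\,\phi\rangle+\langle g,\phi\rangle\nabla^*\phi-\langle g,\mathrm D\phi\,\phi\rangle\big]\\
&\overset{(c)}\le e^{2\gamma^2}\Big(1+\gamma\sqrt{5+4\gamma^2}+2\gamma\sqrt{1+\gamma^2}\Big)\Psi\ \le\ 2\Psi,
\end{align*}
where
\begin{itemize}
\item $(a)$ is~\eqref{eq:harnack} for fixed $X$, with $\omega=H(X)^{1/2}\psi_1$, $y=X-A(X)$ and $a=-g(X)$;
\item $(b)$ is~\eqref{eq:ibp} for fixed $N_1$, with $\vartheta=\langle g,\phi\rangle$;
\item $(c)$ uses Cauchy--Schwarz, \eqref{eq:ibp} and~\eqref{eq:phinorm}. For $\gamma^2=0.03$ the coefficient of $\Psi$ is below $1.86$.
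\end{itemize}
Finally,
\[
\Psi=\E\langle\psi(X^+),H(X)e\rangle=\E\langle\psi_2(T(X)),H(X)e\rangle\le\sqrt{2\Psi\kappa},
\]
so $\Psi\le2\kappa$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:sim}}

Let $\mathcal T\subset[0,n]$ be a finite set with labels $i(\theta)\in[n]$, to be chosen below. For large $M$, define
\[
P(x,t)=\max_{\theta\in\mathcal T}\Big\{f_{i(\theta)}(x)+\frac G{2n}\Big(\theta t-\frac{M\theta^2}2\Big)\Big\}.
\]
This function is convex, $G$-Lipschitz and nondecreasing in $t$. A tilde denotes convolution with a smooth even probability density supported in the ball of radius $1/M$.

Suppose that $M\to\infty$, $x_M\to x$ and $t_M/M\to\theta\in\mathcal T$. Near $(x_M,t_M)$, the term $\theta$ exceeds any other term $\theta'$ by $GM((\theta-\theta')^2+o(1))/(4n)$. Moreover, the subgradients of a convex function converge to its gradient at any point of differentiability. So if $f_{i(\theta)}$ is differentiable at $x$, then
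\begin{equation}\label{eq:limit}
\nabla\widetilde P(x_M,t_M)\to\big(\nabla f_{i(\theta)}(x),\ G\theta/(2n)\big).
\end{equation}

\emph{(a)} Take $\mathcal T=\{0,\dots,n-1\}$, $i(\theta)=\theta+1$, $w=(x,t)$ and
\[
F(w)=\widetilde P(w)+\|w\|^2/(2M^2).
\]
Assumption~\ref{as:rough} holds once $M^{-2}\le L$. The map $\nabla F$ is a Lipschitz bijection with a Lipschitz inverse. We may thus define $Z$ by $\nabla F(Z)=(Y,\ sN+M/\eta)$, with $Y\sim\nu$ independent of $N$, and the risk is finite.

Fix a realization of all noise variables and let $M\to\infty$. Before step $i$, each client has $t=(i-1)M+O(1)$. By~\eqref{eq:limit} and induction on $i$, its $x$-coordinate converges to that of the program. The final average of $t-nM$ converges to a constant plus $\eta/K$ times the sum of all noise in that coordinate. Both $x$ and $t-nM$ are bounded, uniformly in $M$, by a constant plus $\eta$ times the sum of the norms of all noise variables. Dominated convergence in~\eqref{eq:cov} gives $\gen_R\to\Gamma_R+\eta s^2/K$. There are finitely many $R$, so one $M$ serves for all of them.

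\emph{(b)} Here the norm of the accumulated added noise records the step number. Let $w=(x,y)$ with $y\in\R^{d'}$, let $M=\eta s_0\sqrt{d'}$, and let $P_1(x,y)=P(x,\|y\|)$, which is even, convex and $G$-Lipschitz. For $\lambda\in(0,L)$, set
\[
F(w)=\widetilde P_1(w)+\|x\|^2/(2M^2)+\lambda\|y\|^2/2,\qquad\nabla F(Z)=(Y,0).
\]
Then $\nabla\mathcal L(0)=\nabla F(0)-\E\nabla F(Z)=0$.

Before step $i$, a client's vector $y$ is within $n\eta G$ of a centered Gaussian vector with i.i.d.\ coordinates of variance $\eta^2s_0^2V_{R,i}$, where
\[
V_{R,i}=\sum_{j=0}^{i-2}a_j(1-\eta\lambda)^{2j}.
\]
The weight $a_j$ is $1/K$ if the noise of step $i-1-j$ has been averaged, and $1$ otherwise. For different $i$, these are different polynomials in $\lambda$. Fix $\lambda$ so that $V_{R,i}\ne V_{R',i'}$ whenever $i\ne i'$. Let $\mathcal T$ consist of the numbers $\sqrt{V_{R,i}}$, each with label $i$.

As $d'\to\infty$, the strong law of large numbers gives $\|y\|/M\to\sqrt{V_{R,i}}$ before step $i$. The argument for~\eqref{eq:limit} applies to the $x$-gradient of $\widetilde P_1$, so the $x$-coordinates converge as in (a). The data have no variance in the $y$-coordinates, and therefore $\gen_R\to\Gamma_R$. \hfill$\blacksquare$

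\subsection{Proof of Lemma~\ref{lem:amp}}

By scaling we may take $b=3$. Let $\delta>0$ be a sufficiently small absolute constant and $C_0=3/\delta$, so that $\beta\le\delta$. Write $x_p=(u_p,v_p)$, and use superscripts $u,v$ for the coordinates of $\zeta_p$ and $\Sigma$. Each $x_p$ has a density, so the gradients below exist almost surely.

\emph{Case $m=2$.} Take $h_1=3|u|$. Then $\E\langle\Sigma,x_2\rangle\le4\beta^2-3\beta_1\sqrt{2/\pi}\le-\beta$.

\emph{Case $3\le m<1/\delta$.} Take $h_1=h^{\rm I}$ and $h_2=h^{\rm II}$ from~\eqref{eq:pair} with $\epsilon=1$, and let the other functions be zero. With $\chi=\sgn(u_1-v_1)$ and $\chi'=\sgn(v_2-2u_2)$,
\[
x_m=\Sigma+(\chi,0)+(\chi'-\chi)(2,-1).
\]
The variable $v_2-2u_2-3\chi$ is a centered Gaussian of variance at most $10\beta^2$, so $\mathbb P(\chi'\ne\chi)=O(\beta^2)$. Both signs depend only on $\zeta_1,\zeta_2$, and $\E[u_1\chi]=\beta_1/\sqrt\pi$. By Cauchy--Schwarz,
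\[
\E\langle\Sigma,x_m\rangle\ge\beta_1/\sqrt\pi-O(\beta^2)\ge\beta/4\ge\delta m\beta/4 .
\]

\emph{Case $m\ge1/\delta$.} Set
\[
q=\lfloor\delta m\rfloor,\qquad p_0=m-3q\ge m/2,\qquad\epsilon=\frac1{8\sqrt q},\qquad\Lambda=\beta\delta^{-1/4}\le\frac1{16}.
\]
Let $h^0(u,v)$ be the Huber function of $v$, whose derivative is $v$ clipped to $[-3,3]$. A step on $h^0$ leaves $u$ unchanged and replaces $|v|$ by $(|v|-3)_+$. Take $h_p=h^0$ for $p<p_0$, followed by $q$ cycles $(h^{\rm I},h^{\rm II},h^0)$. The cycles start from $U:=u_{p_0}=\sum_{p\le p_0}\zeta_p^u$.

\emph{Step 1: the coordinate $v$.} Let $e_j$ be the value of $|v|$ after the $h^0$-step of cycle $j$, before the next noise is added. Define $e_0$ in the same way from the last step preceding the cycles. Let $a_j$ be the sum of $|\zeta_p^v|$ over $p_0+3j-3\le p\le p_0+3j-1$. The steps on $h^{\rm I}$ and $h^{\rm II}$ each move $v$ by one, so
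\begin{equation}\label{eq:lindley}
e_j\le(e_{j-1}+a_j-1)_+ .
\end{equation}
The same recursion holds before the cycles, starting from zero, with a single $|\zeta_p^v|$ as the input in place of $a_j$. Unrolling it bounds $e_j$ by the maximum, over $k\ge0$, of the sum of the last $k$ inputs minus $k$.

The inputs are independent, have means at most $1$, and have total variance at most $m\beta^2$. Doob's inequality gives $\E e_q^2\le4m\beta^2$. Since $|v_m|\le e_q+|\zeta_m^v|$,
\begin{equation}\label{eq:v}
|\E[\Sigma^vv_m]|\le3m\beta^2 .
\end{equation}

\emph{Step 2: a likely event.} Let $\mathcal E$ be the event that
\begin{itemize}
\item[(i)] $2\Lambda\le\epsilon|U|\le1/16$;
\item[(ii)] $\epsilon\,|\sum_{p_0<p'\le p}\zeta_{p'}^u|\le\Lambda$ for all $p\le m$;
\item[(iii)] $e_0=0$, and $a_1+\dots+a_k\le k\Lambda/16$ for all $k\le q$.
\end{itemize}
The Gaussian $\epsilon U$ has standard deviation $\Theta(\beta\delta^{-1/2})$, so (i) fails with probability $O(\delta^{1/4})$. By Kolmogorov's inequality, (ii) fails with probability $O(\delta^{1/2})$.

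For (iii) we use Doob's inequality for reverse martingales: the running averages of i.i.d.\ nonnegative variables of mean $\bar a$ ever exceed $\lambda$ with probability at most $\bar a/\lambda$. The $|\zeta_p^v|$ are dominated by the i.i.d.\ variables $\beta|\zeta_p^v|/\beta_p$, whose mean is at most $\beta$. Reading the inputs before the cycles backwards gives $\mathbb P(e_0>0)\le\beta$. The second condition fails with probability at most $48\beta/\Lambda$. Altogether, $\mathbb P(\mathcal E^c)=O(\delta^{1/4})$.

\emph{Step 3: the displacement on $\mathcal E$.} Call cycle $j$ \emph{good} if $e_{j-1}=0$ and $a_j<\Lambda$. By (iii), at most $k/16$ indices $j\le k$ have $a_j\ge\Lambda$. By~\eqref{eq:lindley}, $e_j\le e_{j-1}+a_j-\mathbf 1_{\{e_j>0\}}$. Summing this shows that at most $k/16$ indices $j\le k$ have $e_j>0$. So at most $k/8$ of the first $k$ cycles are not good.

Let $\Pi_k$ be the total change of $u$ caused by the gradient steps of the first $k$ cycles. Each cycle contributes at most $3\epsilon$ in absolute value. By (i) and (ii), throughout the cycles,
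\[
\epsilon|u|\le\tfrac1{16}+\Lambda+3\epsilon^2q<\tfrac14 .
\]
Assume $U>0$, the other case being symmetric. Suppose that cycle $j$ is good and $\Pi_{j-1}\ge0$. At its first step $\epsilon u\ge\Lambda>|v|$, so the point moves by $(-\epsilon,1)$. At its second step $v\ge1-\Lambda>2\epsilon u$, so the point moves by $(2\epsilon,-1)$. The cycle therefore contributes exactly $\epsilon$. Strong induction on $k$ now gives
\[
\Pi_k\ge\tfrac78k\epsilon-\tfrac18k\cdot3\epsilon=k\epsilon/2 .
\]
Thus $U\Pi_q\ge q\epsilon|U|/2$ on $\mathcal E$, while $|\Pi_q|\le3q\epsilon$ always.

\emph{Step 4: the covariance.} We have $u_m=\Sigma^u+\Pi_q$. Also $\E|U|\ge0.28\beta\sqrt m$, $\E U^2\le m\beta^2$ and $\E(\Sigma^u-U)^2\le3q\beta^2$. Hence
\begin{align*}
\E[\Sigma^uu_m]\ge\E[\Sigma^u\Pi_q]
&\ge q\epsilon\Big(\tfrac12\E|U|-\tfrac72\E\big[|U|\mathbf 1_{\mathcal E^c}\big]-3\beta\sqrt{3q}\Big)\\
&\ge q\epsilon\beta\sqrt m\,\big(0.14-O(\delta^{1/8})\big).
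\end{align*}
As $q\ge\delta m/2$, this is at least $\sqrt\delta\,m\beta/100$ for small $\delta$. Together with~\eqref{eq:v} and $\beta\le\delta$, it gives $\E\langle\Sigma,x_m\rangle\ge\sqrt\delta\,m\beta/200$ for small $\delta$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:nonoise}}

\emph{Upper bound.} The vector $\E_r\delta_1$ in~\eqref{eq:first} depends only on the marginal laws of the two local runs. We may compute it with the same data in both. For $r\ge2$, Lemma~\ref{lem:step} then gives $\|\E_r\delta_1\|^2\le\|\Delta_{r-1}\|^2+8\tau\eta^2G^2$. The rest of Section~\ref{sec:upper} is unchanged, and $\tau(R-1)=n-\tau$.

\emph{Lower bound.} By scaling, take $\eta=1$ and $G=6$. We use a program on $(u,v,y)\in\R^3$ whose noise is uniform on $[-1,1]$ in $y$ and zero in $u$ and $v$. Put
\[
t_0=\tau\lceil R/2\rceil\in[n/2,2n/3],\qquad q=\lfloor n/12\rfloor,\qquad\epsilon=1/(8\sqrt q).
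\]
All functions are zero, except at the $3q+1\le n/3$ steps that follow step $t_0$. Let $\bar y$ be the aggregated value of $y$ after step $t_0$, and let $\chi=\sgn\bar y$. These steps are as follows.
\begin{itemize}
\item One step on $\epsilon|u-y|$ sets $u=\epsilon\chi$ at every client and shifts $y$ by $-\epsilon\chi$.
\item Then $q$ pairs $(h^{\rm I},h^{\rm II})$ bring every client to $u=(q+1)\epsilon\chi$, as computed after~\eqref{eq:pair}.
\item Then $q$ steps use the Huber function of $u-y$ that equals $(u-y)^2/(2n)$ for $|u-y|\le2n$. It is $3$-Lipschitz, and the iterates stay in its quadratic region. Apart from noise, each step preserves $u+y$ and multiplies $u-y$ by $1-2/n$.
\end{itemize}
The final aggregated $y$ is thus a linear combination of the noise variables with nonnegative coefficients, plus
\[
\tfrac\epsilon2\big(q-(1-2/n)^q(q+2)\big)\chi .
\]
Since $(1-2/n)^q\to e^{-1/6}$, the coefficient of $\chi$ is at least $c\sqrt n$ for $n\ge C$. We have $\E\bar y^2=t_0/(3K)$ and $\E\bar y^4\le3(\E\bar y^2)^2$, so H\"older's inequality gives $\E|\bar y|\ge c\sqrt{n/K}$. Therefore
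\[
\Gamma_R\ge\frac{c\sqrt n\,\E|\bar y|}{n}\ge\frac{c'}{\sqrt K}
\]
for an absolute $c'>0$. Lemma~\ref{lem:sim}(a) with $s=0$ completes the proof. \hfill$\blacksquare$

\end{document}
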